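\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zj}{\mathbb{Z}[\jmath]}
\newcommand{\her}{^{\mathsf H}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Jcen}{\mathbf{J}^{\rm cen}}

\begin{document}

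\title{On the Cost of Unknown Interference Channels: Critical Compression Rates for Distributed Localization in Strong Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of a Gaussian source by $M$ sensors that compress separately and without feedback, while $K<M$ Gaussian interferers reach them through fixed gains unknown to the encoders. The gains are in general position and have a continuous density, and the interference-to-noise ratio $\Gamma$ tends to infinity. We determine, to leading order in $\log\Gamma$ and over all block codes, the rate region in which a fusion center retains the Fisher information of the uncompressed data. With equal rates, the critical value is $\frac{K-1}{M-1}\log_2\Gamma$ bits per complex sample, whereas reconstructing the waveforms to the noise level takes at least $\frac{K}{M}\log_2\Gamma$. A memoryless log-polar modulo quantizer attains the whole region. One interferer can be overcome at rates that grow arbitrarily slowly, but with two or more, the information retained at any bounded rate vanishes. For $M=K+1\ge3$ and equal rates below the critical value, applying the same quantizer to a selected band is optimal, up to a term that vanishes with the diameter of the gain uncertainty.
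\end{abstract}

\begin{IEEEkeywords}
Distributed localization, clutter, Fisher information, modulo quantization, channel uncertainty.
\end{IEEEkeywords}

\section{Introduction}
In passive radar, spectrum monitoring and integrated sensing and communications, the signal of interest often lies far below direct-path transmissions, jammers or strong reflections. A centralized array removes such clutter by spatial nulling. A distributed array has to compress first, and only the fusion center (FC) can null. Every sensor therefore spends its bits on a waveform that consists almost entirely of interference.

For a single line-of-sight source, Weiss~\cite{weiss26} computed the Cram\'er--Rao lower bound (CRLB) under the Gaussian rate--distortion (RD) test channel and showed that a band-selective scheme can do much better. That work asks for a characterization of localization-aware compression, and for an extension to cluttered environments. The two questions are closely linked, because in strong clutter the main issue is how much of the interference has to be described at all.

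Compression for localization has been designed through Fisher-information (FI) criteria~\cite{fowler05}, optimized quantization-noise spectra~\cite{jeong14}, extremum encoding~\cite{wkw25} and learning~\cite{bicer26}, and a test-channel benchmark for mixtures of sources appears in~\cite{weissbss}. These works evaluate particular classes of encoders. Converses for arbitrary encoders are scarce in multiterminal estimation~\cite{hanamari98}; a notable one concerns a correlation between two terminals~\cite{hlps19}. When the channels are known, the K\"orner--Marton principle~\cite{km79,kp09} allows interference to be cancelled from modulo-reduced data, and Sanderovich, Peleg and Shamai~\cite{sps08} used such operations to obtain scaling laws for two jammed relays. Integer-forcing source coding~\cite{oe13} and blind modulo conversion~\cite{whow22} have encoders that need little channel knowledge, but they reconstruct all the waveforms. In channel coding, the aligned-images method of Davoodi and Jafar~\cite{dj14} shows that structured gains collapse under channel uncertainty. It assumes a bounded joint density for the channel coefficients of an entire block, which excludes gains that stay constant.

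Here we ask: \emph{How many bits does localization require in strong clutter whose channels the sensors do not know exactly?} For Gaussian signals, gains in general position and no feedback, we find the exact region of pre-log rates at which no FI is lost as the clutter power grows. It is attained by a scalar quantizer that discards the fine value of a complex factor common to all sensors. The converse holds for every block code and for constant gains, however small their fixed range of uncertainty. Below the critical rate, with equal rates, we determine the order of the optimal FI for three or more interferers. When there are at least two interferers and exactly one more sensor than interferers, we also determine its leading constant in the limit of small uncertainty. In that case the band selection of~\cite{weiss26}, combined with the new quantizer, is optimal among all codes.

\section{Problem Formulation}\label{sec:model}
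A source at $\bp\in\mathbb R^d$ is observed by $M$ sensors at known positions $\bp_m\ne\bp$, with delays $\tau_m(\bp)=\|\bp-\bp_m\|/c$ and steering vector $[\bv(f)]_m=e^{-\jmath2\pi f\tau_m(\bp)}$. There are $K$ interferers, $1\le K<M$. We work directly in the Whittle model~\cite{whittle53} that underlies~\cite{weiss26}. For duration $T$ and bandwidth $B$, the Fourier coefficients at $f_i=i/T$, $1\le i\le N\triangleq\lfloor BT\rfloor$, are
\begin{equation}\label{eq:model}
\bx_i=\sqrt\Gamma\,\bA(f_i)\bc_i+\sqrt{\gamma(f_i)}\,\bv(f_i)s_i+\mathbf n_i\in\C^M,\qquad \bA(f)=\bH\odot\mathbf D(f).
\end{equation}
All entries of the clutter $\bc_i\in\C^K$, the source $s_i$ and the noise $\mathbf n_i$ are independent $\mathcal{CN}(0,1)$, and $\odot$ is the entrywise product. The signal-to-noise ratio $\gamma$ is piecewise continuous and lies between two positive constants. The known continuous function $\mathbf D:[0,B]\to\C^{M\times K}$ describes the spectra, delays and multipath profiles of the interferers. The gain matrix $\bH\in\C^{M\times K}$ is drawn once and is the same in all bins. We assume the following throughout.
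\begin{itemize}
\item[(A1)] $\bH$ has a continuous density $\varpi$, not depending on $\Gamma$, with compact support $\mathcal H$.
\item[(A2)] Every square submatrix of $\bA(f)$ is nonsingular for all $f\in[0,B]$ and $\bH\in\mathcal H$. This then also holds on a compact neighborhood $\mathcal H^+$ of $\mathcal H$.
\item[(A3)] For every $\bu\ne\mathbf 0$, the numbers $\bu\tp\nabla\tau_m(\bp)$ are not all equal. Equivalently, the geometry matrix of~\cite{weiss26} is nonsingular.
\end{itemize}

A \emph{code} with rates $R_1,\ldots,R_M$ (in bits per second) consists of measurable maps from $(x_{m,1},\ldots,x_{m,N})$ to a message $w_m$ with at most $2^{TR_m}$ values. The maps may depend on everything in the model except the realization of $\bH$.\footnote{Our converse bounds are uniform over codes. They extend to randomized encoders by revealing the random seeds to the FC and averaging.} Let $\bJ_T(\bH)$ be the FI matrix of $\mathbf w=(w_1,\ldots,w_M)$ for $\bp$ when the FC knows $\bH$. Our figure of merit is the mean FI rate
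\begin{equation}
\bar\bJ\triangleq\tfrac1T\,\E_{\bH}\,\bJ_T(\bH).
\end{equation}
By the CRLB and Jensen's inequality, the error covariance of an unbiased estimator, averaged over $\bH$, is at least $(T\bar\bJ)^{-1}$.

We consider families of codes indexed by $\Gamma\to\infty$, with any durations $T=T(\Gamma)$ such that $T/\ln\Gamma\to\infty$. In particular, the block length may be arbitrarily large compared with $\Gamma$.

The covariance of a bin is $\bS=\Gamma\bA\bA\her+\bPhi$, where $\bPhi=\bI+\gamma\bv\bv\her$. Let $\bPi$ project onto the orthogonal complement of the columns of $\bA$. The matrix inversion lemma gives, uniformly on $[0,B]\times\mathcal H^+$,
\begin{equation}\label{eq:Psi}
\bS^{-1}=\bPsi+O(\Gamma^{-1}),\qquad \bPsi\triangleq\bPi-\frac{\gamma\,\bPi\bv\bv\her\bPi}{1+\gamma\,\bv\her\bPi\bv}.
\end{equation}
Hence the mean FI rate of the uncompressed data tends to
\begin{equation}\label{eq:Jcen}
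\Jcen\triangleq\int_0^B\E_{\bH}\bF(f,\bH)\,{\rm d}f,\qquad [\bF]_{ab}\triangleq\tr\Big(\bPsi\frac{\partial\bPhi}{\partial p_a}\bPsi\frac{\partial\bPhi}{\partial p_b}\Big).
\end{equation}
This matrix is positive definite (Appendix~\ref{app:thm1}). We call a family of codes \emph{lossless} if $\bar\bJ\to\Jcen$.

\section{Critical Rates for Lossless Localization}
\subsection{A log-polar modulo quantizer}
Multiplying $\bx_i$ by a complex scalar keeps the clutter inside its subspace, whatever that subspace is. Nulling therefore needs the ratios between sensors to high precision, but their common factor only roughly. Logarithms turn these ratios into differences, which can be computed from modulo-reduced values as in~\cite{km79,kp09}. The $M-1$ ratios lie near a set of complex dimension $K-1$, and the FC can use this redundancy to undo the reduction.

Fix $1\ge\rho_1\ge\cdots\ge\rho_M\ge0$ and put $\Lambda=\ln\Gamma$. If $K=1$, any $\Lambda\to\infty$ may be used instead. Choose a step $\Delta$ and moduli $P_m$ such that $2\pi/\Delta$ and all $P_m$ are powers of two, and
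\begin{equation}\label{eq:param}
\tfrac12<\Lambda\sqrt\Gamma\,\Delta\le1,\qquad 1\le\frac{P_m\Delta}{\Lambda\,\Gamma^{(\rho_m-1)/2}}<2 .
\end{equation}
In each bin, sensor $m$ finds the Gaussian integer $k_m\in\Zj$ nearest to $(\ln|x_m|+\jmath\arg x_m)/\Delta$, and sends its real and imaginary parts modulo $P_m$. Sensor~1 also sends the point $\check x$ of $\Lambda^{-1}\Zj\cap\{|z|\le\Lambda\}$ nearest to $x_1/\sqrt\Gamma$. Sensor $m$ thus spends
\begin{equation}\label{eq:bits}
\rho_m\log_2\Gamma+O(\log\Lambda)\quad\text{bits per bin}.
\end{equation}
The encoders use none of $\bp$, $\gamma$, $\mathbf D$ or $\varpi$.

\begin{lemma}\label{lem:ach}
Suppose that $\sum_{m=2}^M\rho_m\ge K-1$. For any real parameter on which $\bS$ depends smoothly, the FI in the quantizer outputs of a bin is at least $1-\varepsilon(f,\bH)$ times the FI in the unquantized bin. Here $\varepsilon\ge0$ does not depend on the choice of parameter, and $\E_{\bH}\varepsilon(f,\bH)\to0$ uniformly in $f$ and $\{\rho_m\}$.
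\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

The lemma therefore also covers the joint FI matrix of $(\bp,\bH)$, which is the relevant one if the FC has to estimate the gains.

\subsection{The rate region}
The following observation explains why no code needs fewer bits. Let $K=2$, and suppose that the FC sees $y=\sqrt\Gamma(c_2+hc_1)+n$ in full, together with a message about $(c_1,c_2)$ prepared without knowledge of $h$. Write $h=h'+\delta$ and reveal $c_2+h'c_1$. Then $y$ becomes an observation of $c_1$ at resolution $1/(\delta\sqrt\Gamma)$, so separating $n$ from the clutter amounts to learning the digit of $c_1$ at that resolution. A message that works for most $h$ must contain the digits at all resolutions between $\Gamma^{-1/2}$ and $1$. Appendix~\ref{app:scale} turns this into a bound with a sharp constant at every block length, which leads to the main theorem.

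\begin{theorem}[Rate region for lossless localization]\label{thm:region}
Consider model~\eqref{eq:model} under (A1)--(A3), and let $\rho_1\ge\cdots\ge\rho_M\ge0$. A lossless family of codes with
\begin{equation}\label{eq:prelog}
\limsup_{\Gamma\to\infty}\frac{R_m}{B\log_2\Gamma}\le\rho_m,\qquad 1\le m\le M,
\end{equation}
exists if and only if
\begin{equation}\label{eq:region}
\sum_{m=2}^M\min\{\rho_m,1\}\ge K-1 .
\end{equation}
If~\eqref{eq:region} fails, every family satisfying~\eqref{eq:prelog} has $\limsup\bu\tp\bar\bJ\bu<\bu\tp\Jcen\bu$ for all $\bu\ne\mathbf 0$. In particular, the critical common pre-log is $(K-1)/(M-1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm1}.
\end{IEEEproof}

\begin{remark}[Compress-then-estimate]
Reconstructing all sensor waveforms with bounded mean-square error requires a sum rate of at least $(K-o(1))B\log_2\Gamma$, by the Gaussian RD theorem applied to the $K$ large eigenvalues of $\bS$. The common pre-log is then at least $K/M$, which is strictly above the critical one. The per-sensor RD test channel of~\cite{weiss26} needs pre-log $1$. At rate $\rho B\log_2\Gamma$ with $\rho<1$, it is equivalent to adding independent noise whose power is at least a constant times $\Gamma^{1-\rho}$, so its FI rate is $O(\Gamma^{-2(1-\rho)})$.
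\end{remark}

\begin{remark}[The cost comes from the uncertainty]
If the encoders knew $\bH$ exactly, any rates tending to infinity would suffice, by the method of~\cite{km79,kp09,sps08}. For each vector $\bm\psi$ in an orthonormal basis of the range of $\bPi$, sensor $m$ would send $\psi_m^*x_m$ modulo a large integer $\Lambda$, to precision $1/\Lambda$. The sum of these values reveals $\bm\psi\her\bx$, which has bounded variance. Together with coarse values of $\bx/\sqrt\Gamma$, this recovers $\bS^{-1/2}\bx$ in probability, and Step~3 of Appendix~\ref{app:ach} applies. Theorem~\ref{thm:region} shows that knowing $\bH$ to any fixed precision does not lower the pre-log at all.
\end{remark}

For example, take $M=4$, $K=2$, $B=200$~MHz and $\Gamma=60$~dB. The leading terms of the per-sensor rate are about $4.0$~Gb/s for the RD test channel, $2.0$~Gb/s for reconstruction and $1.3$~Gb/s for localization. These figures omit lower-order terms, such as the one in~\eqref{eq:bits}, which still matter at this value of $\Gamma$.

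\section{Below the Critical Rate: When Band Selection Is Optimal}
Now let $K\ge2$, and let all sensors have a common rate $R=R(\Gamma)$ that is bounded away from zero. This includes the case of a fixed rate. By~\eqref{eq:bits}, the bandwidth that the quantizer can cover is asymptotically
\begin{equation}\label{eq:Bstar}
B^\star\triangleq\min\Big\{B,\ \frac{M-1}{K-1}\cdot\frac{R}{\log_2\Gamma}\Big\}.
\end{equation}
Call a set $\mathcal B$ of bins \emph{affordable} if $|\mathcal B|\le B^\star T$, and define
\begin{equation}
\bJ_{\mathcal B}\triangleq\frac1T\sum_{i\in\mathcal B}\E_{\bH}\bF(f_i,\bH),\qquad
\omega\triangleq\sup_{f}\ \sup_{\bH,\bH'\in\mathcal H}\|\bF(f,\bH)-\bF(f,\bH')\| .
\end{equation}
Since $\bF$ is smooth in $\bH$, we have $\omega=O(\operatorname{diam}\mathcal H)$ as $\mathcal H$ shrinks to a nominal gain matrix satisfying (A2).

\begin{theorem}[Rate--information tradeoff]\label{thm:trade}
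Under (A1)--(A3), with $K\ge2$ and a common rate $R$ bounded away from zero, the following hold as $\Gamma\to\infty$.
\begin{itemize}
\item[(a)] For any affordable sets $\mathcal B=\mathcal B(\Gamma)$, there are codes with $\bar\bJ=\bJ_{\mathcal B}+o(B^\star)$.
\item[(b)] If $M=K+1$, then for every family of codes there are affordable sets $\mathcal B$ such that
\begin{equation}\label{eq:exact}
\bar\bJ\preceq\bJ_{\mathcal B}+\big(\omega+o(1)\big)B^\star\,\bI .
\end{equation}
\item[(c)] For every $M>K$ and every family of codes, $\|\bar\bJ\|=O(R/\ln\Gamma)$ if $K\ge3$, and $\|\bar\bJ\|=O(R/\sqrt{\ln\Gamma})$ if $K=2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm2}.
\end{IEEEproof}

Inequality~\eqref{eq:exact} is a matrix inequality. Up to its error term, any code is dominated in all spatial directions at once by scalar quantization of a well-chosen set of frequencies.

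Evenly spaced bins give $\bJ_{\mathcal B}=(B^\star/B)(\Jcen+o(1))$. Thus the optimal FI rate has exact order $B^\star$ whenever $K\ge3$ or $M=K+1\ge3$. In these cases, at a fixed link rate, the best CRLB per unit time grows in proportion to the interference-to-noise ratio \emph{in decibels}. A single interferer behaves quite differently: by Lemma~\ref{lem:ach}, rates that tend to infinity arbitrarily slowly are already lossless.

\section{Discussion and Outlook}
In the model studied here, sensors that do not know the clutter gains must pay for all but one of the $K$ interferers. The cost can be shared among the $M-1$ sensors other than the one with the largest rate. The exemption of one interferer comes from the invariance of nulling under a common complex factor, and Theorem~\ref{thm:region} shows that long blocks and more elaborate algebraic structure bring no further pre-log saving.

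Some questions are left open. For $M\ge K+2$ we have the exact lossless region, but we have not proved~\eqref{eq:exact}. For $K=2$ and $M\ge4$, our bounds at a fixed rate differ by a factor of order $\sqrt{\ln\Gamma}$. We do not know whether the $\log\log\Gamma$ term in~\eqref{eq:bits} is needed. The converse uses the freedom to perturb the gains of one sensor while holding the others fixed, so it does not cover every lower-dimensional uncertainty model. Finally, like the analysis in~\cite{weiss26}, ours concerns FI and does not address threshold effects of estimators.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Analysis of the log-polar modulo quantizer}\label{app:ach}
Fix a bin and write $\bx=\sqrt\Gamma\,\mathbf a+\bm\xi$, where $\mathbf a=\bA\bc$ and $\bm\xi\sim\mathcal{CN}(\mathbf 0,\bPhi)$. For $L\ge2$, let $\mathcal E_L$ be the event that $\|\bm\xi\|\le L$ and $1/L\le|a_m|\le L$ for all $m$. Its probability tends to one as $L\to\infty$, uniformly in $f$, $\bH$ and $\Gamma$. Below, $C_L$ denotes constants that do not depend on $\Gamma$, $f$ or $\{\rho_m\}$, and $\Gamma$ is large given $L$.

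\emph{Step 1: Candidates.} Define $\mathbf r\in\C^M$ by
\begin{equation}
r_m=e^{\Delta(k_m-k_1)}=(x_m/x_1)\,e^{\theta_m},\qquad|\theta_m|\le2\Delta .
\end{equation}
Since $P_m$ divides $P_1$, the FC knows $k_m-k_1$ modulo $P_m$. It therefore knows the set of candidates
\[
\{\mathbf r\odot e^{\bl}:\bl\in\mathcal L\},\qquad\mathcal L=\{0\}\times\textstyle\prod_{m\ge2}P_m\Delta\,\Zj,
\]
where the exponential is entrywise. Each $P_m\Delta/2\pi$ is an integer power of two, so every candidate has a representative $\bl\in\mathcal L$ with all $|\operatorname{Im}\lambda_m|\le\pi$.

Among the candidates whose entries have moduli in $[L^{-3},L^3]$, let $\hat{\mathbf r}$ minimize $\|\bPi\hat{\mathbf r}\|$. On $\mathcal E_L$ we have $\|\mathbf r-\mathbf a/a_1\|\le C_L\Gamma^{-1/2}$. Hence $\mathbf r$ is eligible and $\|\bPi\mathbf r\|\le C_L\Gamma^{-1/2}$. If $\hat{\mathbf r}\ne\mathbf r$, then some nonzero $\bl\in\mathcal L$ with $\|\bl\|_\infty\le C_L$ and all $|\operatorname{Im}\lambda_m|\le\pi$ satisfies
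\begin{equation}\label{eq:false}
\|\bPi(\mathbf a\odot e^{\bl})\|\le C_L\Gamma^{-1/2}.
\end{equation}
Let $\mathbf b$ be the component of $\mathbf a\odot e^{\bl}$ orthogonal to $\mathbf a$. Because $\lambda_1=0$,
\begin{equation}\label{eq:bperp}
\|\mathbf b\|=\min_{\alpha\in\C}\|\mathbf a\odot(e^{\bl}-\alpha\mathbf 1)\|\ge\frac1{2L}\max_m|e^{\lambda_m}-1|\ge\frac{\|\bl\|_\infty}{C_L}.
\end{equation}
Also $\|\bl\|_\infty\ge\Lambda\Gamma^{-1/2}$ by~\eqref{eq:param}. If $K=1$, then $\bPi\mathbf b=\mathbf b$, so~\eqref{eq:false} is impossible for large $\Lambda$.

\emph{Step 2: Union bound for $K\ge2$.} The density of $\bA$ is at most a constant times the standard Gaussian density on $\C^{M\times K}$, uniformly in $f$. Under the Gaussian law and given $(\bc,\mathbf a)$, the range of $\bPi$ is a uniformly distributed $(M-K)$-dimensional subspace of $\mathbf a^\perp$. Thus $\|\bPi\mathbf b\|^2/\|\mathbf b\|^2$ is $\mathrm{Beta}(M-K,K-1)$, and it is below $t$ with probability $O(t^{M-K})$. By~\eqref{eq:bperp}, the probability that $\mathcal E_L$ and~\eqref{eq:false} both hold is at most
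\[
C_L\big(\Gamma\|\bl\|_\infty^2\big)^{-(M-K)}.
\]

Split the relevant $\bl$ into at most $\log_2\Gamma$ dyadic shells $\varrho/2\le\|\bl\|_\infty<\varrho$. Each radius can be written as $\varrho=\Lambda\Gamma^{(t-1)/2}$ with $t\in[0,1]$, since $\Lambda\ge2C_L$. The number of points in a shell is at most
\[
\prod_{m\ge2}\Big(1+\frac{2\varrho}{P_m\Delta}\Big)^2\le9^M\prod_{m\ge2}\Gamma^{[t-\rho_m]^+}.
\]
A shell therefore contributes at most $C_L\Lambda^{-2(M-K)}\Gamma^{\phi(t)}$, where
\begin{equation}
\phi(t)=\sum_{m\ge2}[t-\rho_m]^+-(M-K)t .
\end{equation}
This function is convex, with $\phi(0)=0$ and $\phi(1)=K-1-\sum_{m\ge2}\rho_m\le0$. So $\phi\le0$ on $[0,1]$, and
\[
\Pr(\mathcal E_L,\ \hat{\mathbf r}\ne\mathbf r)\le C_L\Lambda^{-2}\log_2\Gamma\to0 .
\]

\emph{Step 3: Fisher information.} Let $\tilde\bx=\bS^{-1/2}\bx\sim\mathcal{CN}(\mathbf 0,\bI)$ and $\hat\bx=\sqrt\Gamma\,\check x\,\hat{\mathbf r}$. On $\mathcal E_L\cap\{\hat{\mathbf r}=\mathbf r\}$ we have $\hat\bx=\alpha\,\bx\odot e^{\bm\theta}$ with $|\alpha-1|\le C_L/\Lambda$. Since $\bS\succeq\bI$,
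\[
\|\bS^{-1/2}\hat\bx-\tilde\bx\|\le|\alpha-1|\,\|\tilde\bx\|+C_L\Delta\sqrt\Gamma\le C_L(1+\|\tilde\bx\|)/\Lambda .
\]
Letting $\Gamma\to\infty$ and then $L\to\infty$ shows that $\tilde\bx$ can be recovered in probability from $\bH$ and the quantizer outputs $\mathbf w$. For given $\bH$, put
\[
\varepsilon(f,\bH)=\E\big\|\tilde\bx\tilde\bx\her-\E[\tilde\bx\tilde\bx\her\mid\mathbf w]\big\|_F^2 .
\]
The law of $\tilde\bx$ is fixed, and $\tilde\bx\tilde\bx\her$ is an $L^2$ limit of bounded Lipschitz functions of $\tilde\bx$. Hence $\E_{\bH}\varepsilon\to0$, uniformly in $f$ and $\{\rho_m\}$.

The score of any parameter of $\bS$ has the form $\tr(\mathbf W(\tilde\bx\tilde\bx\her-\bI))$ with $\mathbf W$ Hermitian, and its variance is $\|\mathbf W\|_F^2$. The score of $\mathbf w$ is its conditional expectation given $\mathbf w$. By Cauchy--Schwarz, the FI lost is at most $\varepsilon\|\mathbf W\|_F^2$. This proves Lemma~\ref{lem:ach}.

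\section{Denoising with a message that does not know the gains}\label{app:scale}
From here on, information is measured in nats, $\E$ is taken for fixed $\bH$, and a symbol without its bin index stands for the collection over all bins.

We use the I-MMSE identity~\cite{gsv05} in its de Bruijn form. Let $\mathbf y(t)=\mathbf z+\sqrt t\,\mathbf S\bm\epsilon$, where $\mathbf S$ is a positive diagonal matrix, $\E\|\mathbf z\|^2<\infty$, and $\bm\epsilon\sim\mathcal{CN}(\mathbf 0,\bI)$ is independent of $(\mathbf z,U)$. Then
\begin{equation}\label{eq:debruijn}
t\frac{\rm d}{{\rm d}t}h(\mathbf y(t)\mid U)=\E\big\|\E[\bm\epsilon\mid\mathbf y(t),U]\big\|^2 .
\end{equation}
Telescoping entropy over scales is a familiar device (e.g.,~\cite{hochman14}). In the next lemma the scales are generated by perturbing a gain.

\begin{lemma}\label{lem:scale}
Fix a row index $m$, an integer $1\le q<K$ and a constant $C$. For each $\bH\in\mathcal H^+$, let $(\zeta_{0,i},\ldots,\zeta_{K,i},\bg_i)$, $1\le i\le N$, be independent circular Gaussian vectors, and let $w$ take at most $e^\kappa$ values. Suppose that the joint law of $(\zeta,\bg,w)$ does not depend on row $m$ of $\bH$. Let
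\begin{equation}
z_i(\bH)=\zeta_{0,i}+\sqrt\Omega\sum_{k=1}^KH_{mk}\zeta_{k,i},\qquad y_i=z_i(\bH)+\sigma_i(\bH)\epsilon_i,
\end{equation}
where the $\epsilon_i$ are i.i.d.\ $\mathcal{CN}(0,1)$ and independent of $(\zeta,\bg,w)$. Assume that on $\mathcal H^+$:
\begin{itemize}
\item[(i)] the covariance of $(\zeta_{1,i},\ldots,\zeta_{q,i})$ given $(z_i(\bH),\bg_i)$ is at least $\bI/C$;
\item[(ii)] $0<\sigma_i\le C$, and $\ln\sigma_i$ is $C$-Lipschitz.
\end{itemize}
Then the numbers $\beta_i(\bH)\triangleq\E\big|\E[\epsilon_i\mid y,\bg,w]\big|^2\in[0,1]$ satisfy
\begin{equation}\label{eq:scale}
\E_{\bH}\sum_{i=1}^N\beta_i(\bH)\le\frac{(1+o(1))\,\kappa+o(1)\,N}{q\ln\Omega}
\end{equation}
as $\Omega\to\infty$. The $o(1)$ terms depend only on $\Omega$, $C$, $K$, $\varpi$ and $\mathcal H^+$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=1/\ln\Omega$, $t_0=1/(\Omega\eta^2)$ and $t_1=\eta^2$. Take $\Omega$ so large that $t_0<t_1$ and $\mathcal H^+$ contains the $2\eta$-neighborhood of $\mathcal H$. Fix $\bH'$ within distance $\eta$ of $\mathcal H$. Set $\tilde\sigma_i=e^{-C\eta}\sigma_i(\bH')$ and $U=(z(\bH'),\bg)$. With fresh i.i.d.\ $\mathcal{CN}(0,1)$ variables $\epsilon'_{k,i}$, $k\le q$, define
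\[
V_{k,i}(t)=\zeta_{k,i}+\sqrt t\,\tilde\sigma_i\epsilon'_{k,i},\qquad
\alpha_k(t;\bH')=\sum_i\E\big|\E[\epsilon'_{k,i}\mid V(t),U,w]\big|^2 .
\]

We first bound the total over scales. Conditioning on $w$ lowers a differential entropy by an amount between $0$ and $\kappa$. So~\eqref{eq:debruijn} gives
\begin{align}
\int_{t_0}^{t_1}\sum_{k\le q}\alpha_k(t;\bH')\frac{{\rm d}t}{t}
&=h(V(t_1)\mid U,w)-h(V(t_0)\mid U,w)\notag\\
&\le\kappa+h(V(t_1)\mid U)-h(V(0)\mid U)\le\kappa+NqC^3\eta^2 .\label{eq:budget}
\end{align}
The last step uses the Gaussian entropy formula, (i), and $\tilde\sigma_i\le C$.

Next we relate each scale to a nearby gain matrix. For $t\in[t_0,t_1]$ and $k\le q$, let $\delta=(\Omega t)^{-1/2}\le\eta$, and obtain $\bH$ from $\bH'$ by adding $\delta$ to entry $(m,k)$. The law of $(\zeta,\bg,w)$ is the same under both matrices. By (ii), $e^{-2C\eta}\le\tilde\sigma_i/\sigma_i(\bH)\le1$. We may thus realize $\sigma_i(\bH)\epsilon_i=\tilde\sigma_i\epsilon'_{k,i}+\epsilon''_i$ with independent Gaussian $\epsilon''_i$. Then
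\begin{equation}\label{eq:digit}
y_i=z_i(\bH')+\delta\sqrt\Omega\,V_{k,i}(t)+\epsilon''_i .
\end{equation}
The variable $\epsilon'_{k,i}-(\tilde\sigma_i/\sigma_i(\bH))\epsilon_i$ is independent of $(y,\bg,w)$, so
\[
\E[\epsilon'_{k,i}\mid y,\bg,w]=\frac{\tilde\sigma_i}{\sigma_i(\bH)}\,\E[\epsilon_i\mid y,\bg,w].
\]
By~\eqref{eq:digit}, $(y,\bg,w)$ is a function of $(V(t),U,w,\epsilon'')$, and $\epsilon''$ is independent of $(\epsilon',V(t),U,w)$. Jensen's inequality now gives
\begin{equation}\label{eq:compare}
\sum_i\beta_i(\bH)\le e^{4C\eta}\,\alpha_k(t;\bH').
\end{equation}

Finally, let $\varpi_\eta(\bH')$ be the maximum of $\varpi$ over the ball of radius $\eta$ around $\bH'$. The map $\bH'\mapsto\bH$ is a translation, so~\eqref{eq:compare} implies
\[
\E_{\bH}\sum_i\beta_i(\bH)\le e^{4C\eta}\int\varpi_\eta(\bH')\,\alpha_k(t;\bH')\,{\rm d}\bH'
\]
for every $k\le q$ and $t\in[t_0,t_1]$. Sum over $k$, integrate against ${\rm d}t/t$, and use~\eqref{eq:budget}:
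\[
q\ln(\Omega\eta^4)\;\E_{\bH}\sum_i\beta_i(\bH)\le e^{4C\eta}\big(\kappa+NqC^3\eta^2\big)\int\varpi_\eta .
\]
By (A1), $\int\varpi_\eta\to1$. Since $\ln(\Omega\eta^4)\sim\ln\Omega$, this is~\eqref{eq:scale}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:region}}\label{app:thm1}
If~\eqref{eq:region} holds, apply Lemma~\ref{lem:ach} in every bin, with $\min\{\rho_m,1\}$ in place of $\rho_m$. The FI is additive over bins and bounded in each, so $\bar\bJ\to\Jcen$. By~\eqref{eq:bits}, the rates satisfy~\eqref{eq:prelog}.

For the converse, fix a unit vector $\bu$, and let a dot denote the derivative in $\bp$ along $\bu$. The score of the uncompressed data is
\begin{equation}\label{eq:score}
\ell=\sum_i\big(\bx_i\her\bQ_i\bx_i-\tr\bQ_i\bS_i\big),\qquad\bQ_i=\bS_i^{-1}\dot\bPhi_i\bS_i^{-1}.
\end{equation}
With $\hat\ell=\E[\ell\mid\mathbf w]$, we have $\bu\tp\bJ_T\bu=\E\hat\ell^2=\E\ell^2-\E(\ell-\hat\ell)^2$.

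\emph{Step 1: Nondegeneracy.} Let $\chi(f,\bH)=[\bPsi\dot\bPhi\bPsi]_{11}=-\dot\Psi_{11}$. For each $f>0$, this is a rational function of the real and imaginary parts of $\bH$. We show that it is not identically zero. By (A3), choose $l$ with $\dot\tau_l\ne\dot\tau_1$. Choose a full-rank $\bA$ for which the range of $\bPi$ is spanned by $(\mathbf e_1+e^{\jmath\varphi}\mathbf e_l)/\sqrt2$ and by $M-K-1$ coordinate vectors other than $\mathbf e_1$ and $\mathbf e_l$. Then~\eqref{eq:Psi} gives
\[
\Psi_{11}=\frac12-\frac{\gamma\mu/2}{1+\gamma(\mu+M-K-1)},\qquad\mu=1+\cos\big(2\pi f(\tau_l-\tau_1)+\varphi\big),
\]
and $\dot\Psi_{11}\ne0$ for a suitable $\varphi$. Hence $\chi(f,\bH)\ne0$ for almost every $\bH$. Since $\bu\tp\bF\bu=\|\bPsi^{1/2}\dot\bPhi\bPsi^{1/2}\|_F^2$, this also proves $\Jcen\succ\mathbf 0$.

\emph{Step 2: Part of the noise of sensor 1 cannot be estimated.} Suppose that~\eqref{eq:region} fails. Let $j$ be the largest index with $\rho_j\ge1$, or $j=1$ if there is none. Then $j<K$, and $\sum_{m>j}\rho_m=(1-2\delta_0)(K-j)$ for some $\delta_0>0$.

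Split $n_{1,i}=\nu_i+\epsilon_i/\sqrt2$ into independent parts, with $\nu_i\sim\mathcal{CN}(0,\frac12)$, and put $y_i=x_{1,i}-\nu_i$. Apply Lemma~\ref{lem:scale} to row~1 with $\Omega=\Gamma$, $q=K-j$, $\sigma_i^2=\frac12$, $w=(w_{j+1},\ldots,w_M)$ and
\[
\zeta_{0,i}=\sqrt\gamma\,v_1s_i,\qquad\zeta_{k,i}=D_{1k}c_{k,i},\qquad
\bg_i=\big(s_i,\,n_{2,i},\ldots,n_{M,i},\,[\bA\bc_i]_2,\ldots,[\bA\bc_i]_j\big),
\]
where functions of frequency are evaluated at $f_i$. Condition (i) holds by (A2) for the first $j$ rows and the last $j$ columns of $\bA$. We obtain
\begin{equation}\label{eq:deficit}
\frac1N\E_{\bH}\sum_i(1-\beta_i)\ge2\delta_0-o(1).
\end{equation}
Note that $w_2,\ldots,w_M$ are all functions of $(\bg,w)$.

\emph{Step 3: The resulting loss.} Let $\bx'_i=\bx_i-\nu_i\mathbf e_1$, so that $\nu$ is independent of $\bx'$. From~\eqref{eq:score}, $2\E[\nu_i\ell\mid\bx']=[\bQ_i\bx'_i]_1$. The first encoder sees only $y+\nu$, so $G_i\triangleq2\E[\nu_i\hat\ell\mid\bx']$ is a function of $(y,w_2,\ldots,w_M)$. Given $\bx'$, the variables $2\operatorname{Re}\nu_i$ and $2\operatorname{Im}\nu_i$ are orthonormal. Bessel's inequality gives
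\begin{equation}\label{eq:bessel}
\E(\ell-\hat\ell)^2\ge\sum_i\E\big|[\bQ_i\bx'_i]_1-G_i\big|^2 .
\end{equation}
Now
\[
[\bQ_i\bx'_i]_1=[\bQ_i]_{11}\,\epsilon_i/\sqrt2+\sqrt\Gamma\,[\bQ_i\bA\bc_i]_1+(\text{a function of }\bg_i).
\]
By~\eqref{eq:Psi} and $\bPsi\bA=\mathbf 0$, the middle term has variance $O(1/\Gamma)$, and $[\bQ_i]_{11}=\chi(f_i,\bH)+O(1/\Gamma)$. The minimum mean-square error in estimating $\epsilon_i$ from $(y,\bg,w)$ is $1-\beta_i$. Therefore
\begin{equation}\label{eq:loss}
\E(\ell-\hat\ell)^2\ge\frac12\sum_i\chi(f_i,\bH)^2(1-\beta_i)-O(N\Gamma^{-1/2}).
\end{equation}

By Step~1, choose $\chi_0>0$ with $B^{-1}\int_0^B\Pr(|\chi(f,\bH)|\le\chi_0)\,{\rm d}f<\delta_0$. The integrand is piecewise upper semicontinuous, so its average over the $f_i$ is also below $\delta_0$ for large $N$. Combining this with~\eqref{eq:deficit} and~\eqref{eq:loss} yields
\[
\limsup\bu\tp\bar\bJ\bu\le\bu\tp\Jcen\bu-B\chi_0^2\delta_0/2,
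\]
which proves the theorem.

\section{Proof of Theorem~\ref{thm:trade}}\label{app:thm2}
We keep the notation~\eqref{eq:score}. All error terms are uniform over unit vectors $\bu$. Note that $B^\star T\to\infty$ and $\Gamma^{-1/2}=o(B^\star)$.

\subsection{Part (a)}
Use the quantizer with $\rho_m=(K-1)/(M-1)$ on the bins of $\mathcal B$. By~\eqref{eq:bits}, the rate constraint is met after dropping $o(B^\star T)$ of them. Lemma~\ref{lem:ach} gives the claim.

\subsection{Part (b)}
\emph{Step 1: Reduction to a variance parameter.} Let $\bx^-_i=(x_{2,i},\ldots,x_{M,i})\in\C^K$ and $w=(w_2,\ldots,w_M)$. Write
\[
x_{1,i}=z_i+\sigma_i\epsilon_i,\qquad z_i=\E[x_{1,i}\mid\bx^-_i],\qquad\sigma_i^{-2}=[\bS_i^{-1}]_{11},
\]
so that $\epsilon$ is standard Gaussian and independent of $\bx^-$. The score of bin $i$ is a sum of three orthogonal terms: the score of $\bx^-_i$, a term bilinear in $\epsilon_i$ and $\bx^-_i$, and
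\[
\vartheta_i(|\epsilon_i|^2-1),\qquad\vartheta_i=2\dot\sigma_i/\sigma_i=[\bQ_i]_{11}/[\bS_i^{-1}]_{11}.
\]
Since $M=K+1$, we have $\bPsi=\bm\psi\bm\psi\her$ for a vector $\bm\psi$, and $|\psi_1|$ is bounded away from zero by (A2). By~\eqref{eq:Psi}, both $\vartheta_i^2$ and the variance of the whole score of bin $i$ equal
\[
(\bm\psi\her\dot\bPhi\bm\psi)^2+O(1/\Gamma)=\bu\tp\bF(f_i,\bH)\bu+O(1/\Gamma).
\]
So $\ell^\circ=\sum_i\vartheta_i(|\epsilon_i|^2-1)$ satisfies $\E(\ell-\ell^\circ)^2=O(N/\Gamma)$. Revealing $x_1$ to the FC, we get
\begin{equation}\label{eq:reduce}
\bu\tp\bJ_T\bu\le\E\big(\E[\ell^\circ\mid x_1,w]\big)^2+O(N\Gamma^{-1/2}).
\end{equation}

\emph{Step 2: From denoising to Fisher information.} Realize $\epsilon_i=W_i(1)$, where the $W_i$ are independent complex Brownian motions with $\E|W_i(t)|^2=t$, independent of $\bx^-$. Put
\[
y_i(t)=z_i+\sigma_iW_i(t),\qquad\hat W_i(t)=\E[W_i(t)\mid y(t),w],\qquad\beta_i(t)=\E|\hat W_i(t)|^2/t .
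\]
Then $y(1)=x_1$. In the filtration generated by $\bx^-$ and $W$, It\^o's formula gives $\ell^\circ=2\operatorname{Re}\sum_i\vartheta_i\int_0^1W_i^*\,{\rm d}W_i$.

Let $G$ be a bounded function of $(y(1),w)$. Its conditional expectation at time $t<1$ is a function of $(t,y(t),w)$ that is smooth in its first two arguments. By It\^o's formula, the integrands in the martingale representation of $G$ are therefore functions of $(t,y(t),w)$. These are orthogonal to $W_i(t)-\hat W_i(t)$, so the It\^o isometry gives $\E[G\int_0^1(W_i-\hat W_i)^*\,{\rm d}W_i]=0$. It follows that
\[
\E[\ell^\circ\mid x_1,w]=\E\Big[2\operatorname{Re}\sum_i\vartheta_i\int_0^1\hat W_i^*\,{\rm d}W_i\ \Big|\ x_1,w\Big].
\]
By Jensen's inequality and the isometry,
\begin{equation}\label{eq:ito}
\E\big(\E[\ell^\circ\mid x_1,w]\big)^2\le\sum_i\vartheta_i^2\bar\beta_i,\qquad\bar\beta_i\triangleq\int_0^12t\,\beta_i(t)\,{\rm d}t\in[0,1].
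\end{equation}
The weights $\bar\beta_i$ do not depend on $\bu$. With $b_i=\E_{\bH}\bar\beta_i$, inequalities~\eqref{eq:reduce} and~\eqref{eq:ito} give
\begin{equation}\label{eq:frac}
\bar\bJ\preceq\frac1T\sum_ib_i\big(\E_{\bH}\bF(f_i,\bH)+\omega\bI\big)+O(\Gamma^{-1/2})\,\bI .
\end{equation}

\emph{Step 3: The total weight.} Apply Lemma~\ref{lem:scale} to $y(t)$ and row~1, with $\Omega=\Gamma$, $q=K-1$, no $\bg$, noise levels $\sqrt t\,\sigma_i$, and
\[
\zeta_{0,i}=\sqrt\gamma\,v_1\E[s_i\mid\bx^-_i],\qquad\zeta_{k,i}=D_{1k}\E[c_{k,i}\mid\bx^-_i].
\]
The law of $(\zeta,w)$ depends only on rows $2,\ldots,M$. The last $K$ rows of $\bA$ are invertible, so $\E[\bc_i\mid\bx_i^-]\to\bc_i$ in $L^2$, uniformly. The covariance of $(\zeta_{1,i},\ldots,\zeta_{K-1,i},z_i/\sqrt\Gamma)$ thus converges uniformly to that of $(D_{11}c_1,\ldots,D_{1,K-1}c_{K-1},[\bA\bc]_1)$, which is nonsingular by (A2). This gives (i). Condition (ii) holds with one constant for all $t\in(0,1]$, because $[\bS^{-1}]_{11}$ is smooth in $(\bH,1/\Gamma)$ up to $1/\Gamma=0$ and is bounded away from zero. Since $\kappa=(M-1)RT\ln2$ and $b_i\le1$, we conclude that
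\[
\sum_ib_i\le(1+o(1))B^\star T .
\]

Consider the polytope of vectors in $[0,1]^N$ that give the same values of $\sum_ib_i$ and $\sum_ib_i\E_{\bH}\bF(f_i,\bH)$ as $b$. A vertex of it has at most $d^2+1$ fractional entries. Take the bins at which this vertex equals one, and drop $o(B^\star T)$ of them to obtain an affordable set $\mathcal B$. Then~\eqref{eq:frac} implies~\eqref{eq:exact}.

\subsection{Part (c)}
The matrix $\dot\bPhi$ has zero diagonal. Given $\bx_i$, the noise $\mathbf n_i$ has mean $\bS_i^{-1}\bx_i$ and covariance $\bI-\bS_i^{-1}$. Hence $\ell=\E[\sum_i\mathbf n_i\her\dot\bPhi_i\mathbf n_i\mid\bx]$, and
\[
\hat\ell=\sum_{m<l}\E[\ell_{ml}\mid\mathbf w],\qquad\ell_{ml}=2\operatorname{Re}\sum_i[\dot\bPhi_i]_{ml}\,n_{m,i}^*n_{l,i}.
\]
It suffices to bound each term. Fix $m<l$ and put $Z_i=\sqrt\Gamma[\bA\bc_i]_m$. Let $w$ consist of all messages except $w_m$, and $w'$ of all except $w_m$ and $w_l$. Then $\mathbf w$ is a function of $(n_m,Z,s,w)$, and $n_m$ is independent of $(n_l,Z,s,w)$. Conditioning on $(n_m,Z,s,w)$ gives
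\[
\E\big(\E[\ell_{ml}\mid\mathbf w]\big)^2=O(\Xi),\qquad\Xi\triangleq\sum_i\E\big|\E[n_{l,i}\mid Z,s,w]\big|^2 .
\]

\emph{The case $K\ge3$.} Replacing $w_l$ by $x_l$ can only increase $\Xi$. Apply Lemma~\ref{lem:scale} to $y=x_l$ and row $l$, with $\zeta_{k,i}=D_{lk}c_{k,i}$, $\bg=(s,Z)$, message $w'$, $\Omega=\Gamma$ and $q=K-2$. Condition (i) holds by (A2) for rows $m,l$ and the last two columns. This gives $\E_{\bH}\Xi=O(RT/\ln\Gamma)$.

\emph{The case $K=2$.} Let $L=e^{\sqrt{\ln\Gamma}}$, and let $Z(t)$ be $Z$ plus an independent standard complex Brownian motion at time $t$. Split $n_l$ into two independent parts of variance $\frac12$ per bin, and call one of them $\nu$. Then $\E[n_l\mid Z,s,w]=2\E[\nu\mid Z,s,w]$. The Gaussian RD bound, the inequality $-\ln(1-x)\ge x$ and the chain rule give
\begin{equation}\label{eq:chain}
\tfrac12\Xi\le I(\nu;w,Z\mid s)\le I(\nu;x_l\mid w',Z(L),s)+I(w;Z\mid Z(L),s,\nu).
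\end{equation}

The first term on the right equals $h(x_l\mid w',Z(L),s)-h(x_l-\nu\mid w',Z(L),s)$. By~\eqref{eq:debruijn}, it is the integral of $\sum_i\beta_i\,{\rm d}t/t$ over noise variances $t\in[\frac12,1]$ at sensor $l$. Apply Lemma~\ref{lem:scale} to row $l$, with $\Omega=L$, $q=1$, $\zeta_{k,i}=\sqrt{\Gamma/L}\,D_{lk}c_{k,i}$, $\bg=(s,Z(L))$ and message $w'$. Condition (i) holds because, by (A2), the variance of $c_{1,i}$ given $[\bA\bc_i]_l$ and $Z_i(L)$ is of order $L/\Gamma$. So the first term has mean $O(RT/\ln L)$ over $\bH$.

Since $Z\to Z(1/L)\to Z(L)$ is a Markov chain and $h(Z(t))$ increases with $t$, the second term in~\eqref{eq:chain} is at most
\[
I(w;Z\mid Z(1/L),s,\nu)+h(Z(L)\mid w,s,\nu)-h(Z(1/L)\mid w,s,\nu).
\]
Given $(s,\nu)$, the sensors other than $m$ observe bounded multiples of $Z_i$ in independent Gaussian noise of covariance at least $\bI/2$. The variance of $Z_i$ given $Z_i(1/L)$ is at most $1/L$. So the mutual information above is $O(N/L)$. By~\eqref{eq:debruijn}, the entropy difference is the integral of $\sum_i\beta_i\,{\rm d}t/t$ over $[1/L,L]$. Apply Lemma~\ref{lem:scale} to $y=Z(t)/\sqrt L$ and row $m$, with $\Omega=\Gamma/L$, $q=1$, $\zeta_{k,i}=D_{mk}c_{k,i}$, $\sigma_i^2=t/L$, $\bg=(s,\nu)$ and message $w$. The entropy difference then has mean $O(RT\ln L/\ln\Gamma)$ over $\bH$.

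With $\ln L=\sqrt{\ln\Gamma}$, these bounds give $\E_{\bH}\Xi=O(RT/\sqrt{\ln\Gamma})$, which completes the proof.

\begin{thebibliography}{17}
\bibitem{weiss26} A. Weiss, ``On the suboptimality of rate--distortion-optimal compression: Fundamental accuracy limits for distributed localization,'' arXiv:2603.23006, 2026.
\bibitem{fowler05} M. L. Fowler and M. Chen, ``Fisher-information-based data compression for estimation using two sensors,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~41, no.~3, pp.~1131--1137, 2005.
\bibitem{jeong14} S. Jeong, O. Simeone, A. Haimovich, and J. Kang, ``Optimal fronthaul quantization for cloud radio positioning,'' arXiv:1409.2095, 2014.
\bibitem{wkw25} A. Weiss, Y. Kochman, and G. W. Wornell, ``Joint data compression and time-delay estimation for distributed systems via extremum encoding,'' \emph{IEEE Trans. Signal Process.}, vol.~73, 2025.
\bibitem{bicer26} H. N. Bicer and J. N. Laneman, ``Spatially distributed task-oriented compression for multi-emitter localization and characterization with spectral overlap,'' arXiv:2606.01446, 2026.
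\bibitem{weissbss} A. Weiss, ``Distributed blind source separation from compressed mixtures,'' arXiv:2611.23024, 2026.
\bibitem{hanamari98} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, pp.~2300--2324, 1998.
\bibitem{hlps19} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019, arXiv:1901.09100.
\bibitem{km79} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.
\bibitem{kp09} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, pp.~5628--5651, 2009.
\bibitem{sps08} A. Sanderovich, M. Peleg, and S. Shamai, ``Scaling laws and techniques in decentralized processing of interfered Gaussian channels,'' arXiv:0801.4129, 2008.
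\bibitem{oe13} O. Ordentlich and U. Erez, ``Integer-forcing source coding,'' arXiv:1308.6552, 2013.
\bibitem{whow22} A. Weiss, E. Huang, O. Ordentlich, and G. W. Wornell, ``Blind modulo analog-to-digital conversion of vector processes,'' in \emph{Proc. IEEE ICASSP}, 2022, arXiv:2110.06183.
\bibitem{dj14} A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541, 2014.
\bibitem{whittle53} P. Whittle, ``The analysis of multiple stationary time series,'' \emph{J. Roy. Statist. Soc. B}, vol.~15, no.~1, pp.~125--139, 1953.
\bibitem{gsv05} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.
\bibitem{hochman14} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, no.~2, pp.~773--822, 2014.
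\end{thebibliography}

\end{document}
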